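# Learning Finite State Machines without Forgetting in Linear Second-Order Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how large a recurrent network must be for descent not to be trapped when it learns a finite state machine (FSM) while keeping rules that are already known. We consider second-order single-layer recurrent neural networks (SLRNNs) with linear activation and mean-square stable weights, under the expected squared error on strings from a memoryless source. Suppose that the target has $n$ states and that a partial FSM with $k$ states is kept through the linear constraints of Alquézar and Sanfeliu (1995). We prove that, with $n+k$ or more units, every local minimum is global and every connected component of a strict sublevel set contains a global minimum. This minimum is an exact emulation if the inserted rules are correct. The bound is sharp: for all $n,k\ge2$, correct rules can trap a network of $n+k-1$ units. If only the known outputs are kept, as a constraint or by sufficiently heavy rehearsal, no such bound exists. For one fixed partial FSM and every $N$ divisible by four, some $N$-unit network that reproduces it cannot be continuously taught a certain five-symbol string without forgetting.

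## 1 Introduction

One reason for representing finite state machines (FSMs) in recurrent networks is to let learning start from what is already known. The early insertion methods (Frasconi *et al.* 1991; Omlin and Giles 1992) programmed known transitions into the weights. Alquézar and Sanfeliu (1995) expressed these transitions as a linear system and proposed to train inside its solution space, so that the rules cannot be forgotten. Closely related constraints are now used in continual learning (Duncker *et al.* 2020; Saha *et al.* 2021), where the main alternative is to rehearse old examples (Robins 1995). Their proposal calls for a sufficient number of hidden units. It leaves open what that number is, and whether the constraints that protect the known rules may prevent the others from being learned.

For feedforward networks, a width of the order of the sample size removes bad valleys from the error surface (Venturi *et al.* 2019; Nguyen 2019). Such bounds do not apply to an FSM, which prescribes outputs on infinitely many strings. The closest results concern time-invariant linear systems driven by white noise. There, stationary points of full degree are exact when the model order is sufficient (Söderström and Stoica 1982; Baratchart and Olivi 1998), and gradient descent converges under conditions on the poles (Hardt *et al.* 2018). Zheng *et al.* (2021) and Umenberger *et al.* (2022) proved the optimality of nondegenerate stationary points in related control and filtering problems. Stationarity conditions for bilinear systems were given by Zhang and Lam (2002). None of these works deals with an inserted machine that has to be preserved.

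This paper answers both questions for second-order single-layer recurrent neural networks (SLRNNs) with linear activation. These networks emulate all FSMs, coincide with weighted automata (Rabusseau *et al.* 2019), and are currently trained with the squared error to recover finite controllers (Papazov *et al.* 2026). We assume stable weights and a memoryless source of strings (Section 2). For a target of $n$ states and an inserted machine of $k$ states, $n+k$ units remove all bad local minima and all traps, and one unit fewer may leave a trap (Section 3). We then show that a network which merely reproduces the known outputs can be trapped at arbitrarily large sizes, even though the task is fixed (Section 4).

## 2 The Model of Constrained Learning in Linear Second-Order SLRNNs

### 2.1 Basic definitions and background

With a local input encoding and linear activation, a second-order SLRNN $\theta$ of $N$ recurrent units has, for each input symbol $a$, an $N\times N$ matrix $W_a$ and an output matrix $C_a$. Starting from a fixed nonzero vector $y_0$ on the empty string $\varepsilon$, its states and outputs are

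$$y(\varepsilon)=y_0,\qquad y(ua)=W_a\,y(u),\qquad o(ua)=C_a\,y(u). \tag{1}$$

For $w=a_1\cdots a_l$ we write $W_w=W_{a_l}\cdots W_{a_1}$. From now on, "network" always means a network of type (1).

The *target* is a Mealy machine with $n$ states whose output symbols are coded by real vectors. A local state encoding turns it into a network, whose matrices, states and outputs are denoted by $A_a$, $B_a$, $x(u)$ and $\eta(w)$. A network is *exact* if $o(w)=\eta(w)$ for all $w\ne\varepsilon$.

A *memoryless source* emits at each step the symbol $a$ with probability $p_a>0$, and stops with probability $1-\sum_ap_a>0$. The probability that its string begins with $w=a_1\cdots a_l$ is $\mu(w)=p_{a_1}\cdots p_{a_l}$. Hence, the expected squared error accumulated along a string is

$$E(\theta)=\sum_{w\neq\varepsilon}\mu(w)\,|o(w)-\eta(w)|^2 . \tag{2}$$

A network is *stable* if it meets the following conditions, which are known to be equivalent (Costa *et al.* 2005):

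(s1) $\sum_w\mu(w)\|W_w\|^2<\infty$.

(s2) The spectral radius of $\sum_ap_aW_a\otimes W_a$ is less than 1.

(s3) $\sum_ap_aW_aGW_a^T\prec G$ for some positive definite $G$.

(s4) In some Euclidean norm, $\sum_ap_a|W_ay|^2<|y|^2$ for all $y\ne0$.

The stable networks form an open set, which includes every network whose products $W_w$ are bounded. For two stable networks, $\sum_ap_aW_a\otimes W'_a$ has spectral radius less than 1, by the Cauchy–Schwarz inequality. This has two consequences. First, a block triangular family of matrices is stable if and only if its diagonal blocks are. Second, $\sum_u\mu(u)y(u)y'(u)^T$, and therefore $E$, is a rational function of the weights without poles on the stable set.

Given an error function on a set of networks, a *trap* is a connected component of a sublevel set $\{\text{error}<c\}$ on which the infimum of the error exceeds its overall infimum. Traps are also called spurious valleys. No continuous descent that starts in a trap can leave it.

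### 2.2 Insertion of a partial FSM

Let $F$ be a partial Mealy machine with states $1,\dots,k$, all reachable from its start state $q_0$, and with transition and output functions $\delta_F$ and $\eta_F$. Let $D$ be the set of strings on which $F$ is defined, and $D_q\subseteq D$ the set of those that lead to $q$. We call $F$ *correct* if its outputs agree with those of the target on $D$ and, for each $q$, all the strings of $D_q$ take the target to the same state.

State $q$ is coded by the unit vector $e_q$, and $y_0=e_{q_0}$. Any linearly independent codes reduce to these by a change of basis. The linear system of Alquézar and Sanfeliu then reads

$$W_ae_q=e_{\delta_F(a,q)},\qquad C_ae_q=\eta_F(a,q)\qquad\text{for each transition }(a,q)\text{ of }F. \tag{3}$$

All other pairs $(a,i)$, with $1\le i\le N$, label *free* columns of $W_a$ and $C_a$. We denote by $\mathcal S_N(F)$ the set of stable $N$-unit solutions of (3), which is open in an affine space, and we put $K=\operatorname{span}(e_1,\dots,e_k)$.

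For example, let $F$ be the two-state parity machine with the transition from the odd state on symbol 1 removed. For $N=4$, the solutions have the form

$$W_0=\begin{pmatrix}1&0&*&*\\0&1&*&*\\0&0&*&*\\0&0&*&*\end{pmatrix},\qquad W_1=\begin{pmatrix}0&*&*&*\\1&*&*&*\\0&*&*&*\\0&*&*&*\end{pmatrix}.$$

Note that the free weights can send activity back into the inserted units. Thus, the frozen weights also act on strings outside $D$.

### 2.3 The least error compatible with the inserted rules

Let $\pi_q=\sum_{u\in D_q}\mu(u)>0$ and $\bar x_q=\pi_q^{-1}\sum_{u\in D_q}\mu(u)x(u)$. The *completion* $\theta^*$ of $F$ is the following network on $\mathbb R^k\oplus\mathbb R^n$. It satisfies (3), it acts as the target on the second summand, and for each transition $(a,q)$ missing from $F$ it has

$$W_a^*e_q=(0,A_a\bar x_q),\qquad C_a^*e_q=B_a\bar x_q .$$

It is stable, since the matrices $W_a^*$ are column-stochastic. Let $o^*$ be its output and $E^*$ its error. If $F$ is correct, then $\theta^*$ is exact and $E^*=0$.

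**Lemma 1.** *For every $N$ and every $\theta\in\mathcal S_N(F)$,*

$$E(\theta)=E^*+\sum_{w\ne\varepsilon}\mu(w)\,|o(w)-o^*(w)|^2. \tag{4}$$

*Proof.* On $D$ we have $o=o^*$. Any other string factors uniquely as $uav$, where $u\in D_q$ and $(a,q)$ is missing from $F$. For fixed $q,a,v$, the value $o(uav)$ does not depend on $u\in D_q$, and $o^*(uav)$ is the $\mu$-weighted mean of $\eta(uav)$ over these $u$. Equation (4) is the decomposition of a mean square about the mean. □

Hence, $E^*$ is the least error attainable under (3) by stable networks of any size.

## 3 Learning under the Linear Constraints

### 3.1 Networks with at least $n+k$ units

The first theorem concerns local minima. It covers networks with redundant units, whose minima need not be isolated, and it does not require the inserted rules to be correct.

**Theorem 1.** *Let the target have $n$ states, let $F$ have $k$ states, and let the source be memoryless. If $N\ge n+k$, every local minimum of $E$ on $\mathcal S_N(F)$ has error $E^*$.*

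*Proof.* See Appendix 1.

This does not yet exclude traps, since the error might decrease towards a bad value as the weights diverge. The next theorem excludes them by means of an explicit path. The rank condition in its proof is the analogue of the *informativity* of Umenberger *et al.* (2022), and the path is related to the convex parametrization of Scherer *et al.* (1997). The additional requirement here is that the whole path must satisfy (3).

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $c$, each connected component of $\{\theta\in\mathcal S_N(F):E(\theta)<c\}$ contains a network with error $E^*$.*

*Proof.* Restrict $\theta^*$ to the span of its states $y^*(u)$. This span has dimension $n'\le n+k$, and it has a basis formed by $e_1,\dots,e_k$ and vectors of the second summand. In this basis, define

$$G^*=\sum_u\mu(u)\,y^*(u)y^*(u)^T\succ0,\qquad X=\sum_u\mu(u)\,y(u)y^*(u)^T .$$

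The matrix $X$ is rational in $\theta$, and it has rank $n'$ when $\theta$ is $\theta^*$ padded with zeros. Therefore, it has rank $n'$ on a dense subset of $\mathcal S_N(F)$. The given component is open, so we can choose such a $\theta$ in it.

Take an $n'\times N$ matrix $L$ with $LX=G^*$. For $q\le k$, the $q$-th coordinate of $y^*(u)$ is the indicator of $D_q$. Thus $Xe_q=\pi_qe_q$ and $G^*e_q=\pi_qe_q$, which gives $Le_q=e_q$.

For $\alpha>0$, let $G\succ0$ solve $G=\sum_ap_aW_aGW_a^T+y_0y_0^T+\alpha I$. For $0\le t\le1$, put

$$\Gamma_t=t\,GL^T\big(t\,LGL^T+(1-t)G^*\big)^{-1},$$

$$W_a(t)=W_a+\Gamma_t\,(W_a^*L-LW_a),\qquad C_a(t)=(1-t)C_a+t\,C_a^*L. \tag{5}$$

Since $L$ has full row rank, (5) is a continuous path $\theta(t)$ that starts at $\theta$. It satisfies (3), because $Le_q=e_q$ and both $\theta$ and $\theta^*$ satisfy (3).

Let $0<t<1$, and write

$$\Delta=\begin{pmatrix}G/(1-t)&0\\0&G^*/t\end{pmatrix},\quad J=\begin{pmatrix}I\\L\end{pmatrix},\quad G_t=(J^T\Delta^{-1}J)^{-1},\quad \Pi_t=G_tJ^T\Delta^{-1}.$$

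Direct multiplication gives $G_t^{-1}\Gamma_t=tL^T(G^*)^{-1}$. Together with $\Pi_tJ=I$, this yields $\Pi_t=(I-\Gamma_tL,\ \Gamma_t)$, and so $W_a(t)=\Pi_t(W_a\oplus W_a^*)J$. We also have $\Pi_t\Delta\Pi_t^T=G_t$ and

$$JG_tJ^T\preceq\Delta,\qquad Jy_0y_0^TJ^T\preceq\frac{y_0y_0^T}{1-t}\oplus\frac{y_0y_0^T}{t}. \tag{6}$$

The first inequality holds because $\Delta^{-1/2}JG_tJ^T\Delta^{-1/2}$ is an orthogonal projection, and the second by the convexity of the square. Using $G^*=\sum_ap_aW_a^*G^*W_a^{*T}+y_0y_0^T$, we obtain

$$\sum_ap_aW_a(t)G_tW_a(t)^T+y_0y_0^T\ \preceq\ \Pi_t\Big(\Delta-\big(\tfrac{\alpha}{1-t}I\oplus0\big)\Big)\Pi_t^T\ \prec\ G_t .$$

The last inequality is strict because the first block of $\Pi_t$, namely $(1-t)G_tG^{-1}$, is invertible. Hence $\theta(t)$ is stable, and iteration shows that its matrix $\sum_u\mu(u)y(u)y(u)^T$ is at most $G_t$.

The matrix $X$ is constant along the path. Indeed, it is the unique solution of $X=\sum_ap_aW_aXW_a^{*T}+y_0y_0^T$, and

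$$\sum_ap_a(W_a^*L-LW_a)XW_a^{*T}=(G^*-y_0y_0^T)-L(X-y_0y_0^T)=0 .$$

By Lemma 1, it follows that

$$E(\theta(t))-E^*\le\sum_ap_a\operatorname{tr}\big(C_a(t)G_tC_a(t)^T-2C_a(t)XC_a^{*T}+C_a^*G^*C_a^{*T}\big).$$

By (6), $C_a(t)G_tC_a(t)^T\preceq(1-t)C_aGC_a^T+tC_a^*G^*C_a^{*T}$. Moreover, $C_a(t)X=(1-t)C_aX+tC_a^*G^*$. Since $G$ differs from $\sum_u\mu(u)y(u)y(u)^T$ by $\alpha$ times a fixed matrix, substitution gives

$$E(\theta(t))-E^*\le(1-t)\,\big(E(\theta)-E^*+\kappa\alpha\big), \tag{7}$$

where $\kappa$ does not depend on $\alpha$ or $t$. For small $\alpha$, the error thus remains below $c$.

It remains to check the end point. As $L\Gamma_1=I$, we have $LW_a(1)=W_a^*L$ and $C_a(1)=C_a^*L$, so $\theta(1)$ has output $o^*$. The subspace $\ker L$ is invariant, and the quotient is the stable network $\theta^*$. On $\ker L$ we have $W_a(1)=\Pi W_a$, where $\Pi=I-\Gamma_1L$ is a projection onto $\ker L$. The matrix $G'=\Pi G\Pi^T$ equals $G-GL^T(LGL^T)^{-1}LG\preceq G$, so

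$$\sum_ap_a\Pi W_aG'W_a^T\Pi^T\preceq G'-\alpha\Pi\Pi^T .$$

This is condition (s3) on $\ker L$. Hence $\theta(1)$ is stable and belongs to the component. □

An equilibrium of an analytic gradient flow is Lyapunov stable if and only if it is a local minimum (Absil and Kurdyka 2006). This gives the following consequence for the continuous-time, expected-gradient form of the constrained learning rule of Alquézar and Sanfeliu.

**Corollary 1.** *If $F$ is correct, the source is memoryless and $N\ge n+k$, the Lyapunov stable equilibria of the gradient flow of $E$ on $\mathcal S_N(F)$ are precisely the exact networks in $\mathcal S_N(F)$.*

### 3.2 Networks with fewer than $n+k$ units

One might expect the units of a correct $F$ to count towards the $n$ units needed by the target. In the worst case none of them does, even if $F$ already contains all the target states.

**Theorem 3.** *For all $n,k\ge2$ there are a minimal $n$-state target over four symbols, a correct partial FSM $F$ with $k$ states, and a memoryless source with the following property. For every $N$ with $\max(n,k)<N<n+k$, the set $\mathcal S_N(F)$ contains both an exact network and a trap of $E$.*

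*Proof.* Let $j=\min(n,k)$. The symbols act on the target states $1,\dots,n$ as follows:

- $\mathtt a$ permutes $\{1,\dots,j\}$ cyclically and $\{j+1,\dots,n\}$ cyclically.
- $\mathtt b$ fixes state 1 and sends the others to 2.
- $\mathtt c$ sends every state to 2, except that it sends $n$ to 1 if $n>j$.
- $\mathtt r$ sends every state to $n$.

The output is 1 when $\mathtt r$ is read in state 1, and 0 otherwise.

The string $w_0=\mathtt{cc}$ sends all the states to 2. For each state $q$, a string $w_q$ of the form $\mathtt a^i\mathtt b$ or $\mathtt a^i\mathtt c$, of length at most $n$, sends $q$ to 1 and the other states to 2. Also, a string $v_q$ of the form $\mathtt a^i$ or $\mathtt{cca}^i$, of length at most $n+1$, sends $n$ to $q$. In particular, the target is minimal.

Let $F$ consist of the states $1,\dots,j$ with their transitions on $\mathtt a,\mathtt b,\mathtt c$. If $k\le n$, both machines start in state 1. If $k>n$, add to $F$ a chain $n+1\to\cdots\to k\to1$ of $\mathtt a$-transitions, starting at $q_0=n+1$. Each added state copies the target state from which the same number of $\mathtt a$'s leads to 1, and it has the transitions of that state on $\mathtt b$ and $\mathtt c$. The target then starts in the state copied by $q_0$. In both cases $F$ is correct, and filling in the missing transitions gives an exact network in $\mathcal S_N(F)$.

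Give each symbol probability $\rho/4$, with $1/2\le\rho<1$, and consider the quantity

$$\gamma(\theta)=C_{\mathtt r}(e_1-e_2).$$

Suppose first that $\gamma(\theta)=0$. The strings $w_0,\dots,w_n$ send every state of $F$ into $\{1,2\}$, so the $n$ row vectors $C_{\mathtt r}(W_{w_q}-W_{w_0})$ vanish on $K$. They are linearly dependent, since $N-k<n$. Hence, for every string $u$, the $n\times n$ matrix with entries

$$o(u\,\mathtt r\,v_s\,w_q\,\mathtt r)-o(u\,\mathtt r\,v_s\,w_0\,\mathtt r),\qquad1\le q,s\le n,$$

is singular. The corresponding matrix of the target is the identity, so the two differ by at least $1/n$ in some entry. Thus, every $u$ has a nonempty extension by at most $l=2n+3$ symbols on which the output is wrong by at least $1/(2n)$. A string arises in this way from at most $l$ prefixes $u$, and therefore

$$E(\theta)\ge\frac{8^{-l}}{4n^2l}\sum_u\mu(u)=\frac{8^{-l}}{4n^2l\,(1-\rho)} .$$

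Fix $\rho$ so that this bound is at least 5. Then $\gamma$ has constant sign on each component of $\{E<5\}$.

Next, we build a network with $\gamma=-1$ and $E\le4$. Let $z=\max(n,k)+1$, and leave the units after $z$ disconnected. The symbols $\mathtt a,\mathtt b,\mathtt c$ act on the first $z-1$ units as they do on the states, and they fix $e_z$. Put

$$W_{\mathtt r}e_i=2e_z-e_n\quad(1\le i\le z),\qquad C_{\mathtt r}=-e_1^T,$$

and let the other output matrices be zero. This network satisfies (3), and its products are bounded. After the first $\mathtt r$, its state is $2e_z-e_q$, where $q$ is the target state, and all its outputs are right. It can err only at the first $\mathtt r$, and by at most 2. Hence $E\le4$.

On the component of $\{E<5\}$ that contains this network, $\gamma<0$. Fix $u_1\in D_1$ and $u_2\in D_2$. Then $\gamma=o(u_1\mathtt r)-o(u_2\mathtt r)$, while the same difference is 1 for the target. One of these two outputs is therefore wrong by at least $1/2$ throughout the component, which is a trap. □

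If only the start state is inserted, Theorem 2 shows that the same target and source give no trap for any $N>n$. Thus, the traps of Theorem 3 are caused by keeping correct rules.

In summary, for $n,k\ge2$, the least size from which $\mathcal S_N(F)$ is free of traps for all targets, inserted machines and memoryless sources is exactly $n+k$.

## 4 Learning when Only the Known Outputs Are Kept

System (3) fixes the state codes as well as the outputs, and the traps above depend on those codes. It is natural to ask only that the network *reproduce* $F$, that is, give the outputs of $F$ on $D$ by any internal means. For a correct $F$, this is the condition $E_F=0$, where

$$E_F(\theta)=\sum_{w\in D,\ w\ne\varepsilon}\mu(w)\,|o(w)-\eta(w)|^2 .$$

It can be imposed as a constraint, or encouraged by rehearsal, which minimizes $E+\lambda E_F$. The next theorem shows that neither approach admits a size bound in terms of $n$ and $k$.

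**Theorem 4.** *There are a target over seven symbols, a correct partial FSM $F$, and a string $w^\circ$ of length five with $\eta(w^\circ)=0$, such that the following holds. For every memoryless source and every positive multiple $N$ of four, there is a stable $N$-unit network $\theta^\circ$ that reproduces $F$ and has these properties:*

(i) *Along every continuous path from $\theta^\circ$ of $N$-unit networks that reproduce $F$, we have $o(w^\circ)=1$.*

(ii) *For every $c>E(\theta^\circ)$ there is a $\lambda_0$, which may depend on $N$, such that for $\lambda\ge\lambda_0$ we have $o(w^\circ)>1/2$ along every continuous path from $\theta^\circ$ of $N$-unit networks with $E+\lambda E_F<c$.*

*Consequently, for $N\ge n$, the network $\theta^\circ$ lies in a trap in both cases. The error in the trap is at least $\mu(w^\circ)/4$, independently of $N$.*

The idea is that finitely many regular conditions on the outputs can force all nearby weight matrices to obey the relations of a group. A suitable group has rigid representations of arbitrarily large dimension, and such a representation occupies every unit.

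*Proof.* The symbols are an end marker $\#$ and the six letters of $\Sigma=\{\mathtt a,\bar{\mathtt a},\mathtt t,\bar{\mathtt t},\mathtt s,\mathtt h\}$. For $u\in\Sigma^*$, let $\bar u$ be its formal inverse, with $\bar{\mathtt s}=\mathtt s$ and $\bar{\mathtt h}=\mathtt h$, and let $[u,v]=uv\bar u\bar v$. Let $\mathcal R$ consist of the eleven strings

$$\mathtt a\bar{\mathtt a},\quad\mathtt t\bar{\mathtt t},\quad\mathtt{ss},\quad\mathtt{hh},\quad(\mathtt{hs})^8,\quad\mathtt{at}\bar{\mathtt a}\bar{\mathtt a}\bar{\mathtt t},$$

$$[\mathtt a,\mathtt{hsh}],\quad[\mathtt t,\mathtt{hsh}],\quad[\mathtt a,\mathtt{sas}],\quad[\mathtt a,\mathtt{sts}],\quad[\mathtt t,\mathtt{sts}].$$

Define the regular sets

$$\mathcal P=\mathtt t^*\cup\{\mathtt{sts}\}\cup\mathcal R,$$

$$\mathcal N=\big\{u\,g\,r\,\bar g\,\mathtt s\,v:\ u,v\in\{\mathtt a,\mathtt t\}^*,\ \ g\in\{\varepsilon,\mathtt s,\mathtt h,\mathtt{ha},\mathtt{ht}\},\ \ r\in\mathcal R\cup\{\varepsilon\}\big\}.$$

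The target outputs 1 on the strings of $\mathcal P\#$ and 0 on all others. Let $D$ be the set of prefixes of $(\mathcal P\cup\mathcal N)\#$. Let $F$ be the product of the target with a deterministic automaton for $D$, restricted to the strings of $D$. This machine is correct. Finally, let $w^\circ=\mathtt{ssss}\#$. None of these objects depends on $N$.

Let $N=4j$, regard $V=\mathbb C^j$ as a real space of dimension $2j$, and put $\omega=\exp(2\pi\mathrm i/(2^j+1))$. The orthogonal maps

$$\Omega=\operatorname{diag}(\omega,\omega^2,\omega^4,\dots,\omega^{2^{j-1}}),\qquad T(z_1,\dots,z_j)=(z_2,\dots,z_j,\overline{z_1})$$

satisfy $T^{2j}=I$ and the relation $T\Omega=\Omega^2T$ of Baumslag and Solitar (1962). On the complexification of $V$, the map $\Omega$ has the $2j$ distinct eigenvalues $\omega^{\pm2^i}$, $0\le i<j$. These form a single cycle under squaring, so $T$ permutes the eigenlines cyclically. The pair is thus irreducible over $\mathbb C$. By Burnside's theorem, the products of $\Omega$ and $T$ span all the real linear maps of $V$.

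The network $\theta^\circ$ acts on $V\oplus V$ by

$$W^\circ_{\mathtt a}=\begin{pmatrix}\Omega&0\\0&I\end{pmatrix},\quad W^\circ_{\mathtt t}=\begin{pmatrix}T&0\\0&I\end{pmatrix},\quad W^\circ_{\mathtt s}=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad W^\circ_{\mathtt h}=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}. \tag{8}$$

The barred letters have the inverse matrices, and $W^\circ_\#=0$. Coordinates are chosen so that $y_0=(b_0,0)$, where $b_0=(1,\dots,1)/\sqrt j$ is fixed by $T$. We put $C^\circ_\#=y_0^T$, and the other output matrices are zero.

The products are bounded, and $W_r^\circ=I$ for all $r\in\mathcal R$. The strings of $\mathcal P$ fix $y_0$, and those of $\mathcal N$ send it into $0\oplus V$. Hence these two sets are disjoint, and $\theta^\circ$ is stable and reproduces $F$.

Each network defines a function $f(w)=o(w\#)$ on $\Sigma^*$. Let $\mathcal F$ be the set of all functions $f(w)=dW_wb$ given by $N\times N$ matrices, a row $d$ and a column $b$, with the topology of pointwise convergence. These are exactly the functions whose Hankel matrix $(f(uv))_{u,v}$ has rank at most $N$ (Carlyle and Paz 1971; Fliess 1974), so $\mathcal F$ is closed.

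Let $\mathcal G\subseteq\mathcal F$ consist of the functions equal to 1 on $\mathcal P$ and to 0 on $\mathcal N$. Let $\mathcal L\subseteq\mathcal G$ consist of those that can be written as $dW_w^\circ b$, with $b\in V\oplus0$ and $d$ vanishing on $0\oplus V$. The function of $\theta^\circ$ belongs to $\mathcal L$, and every $f\in\mathcal L$ has $f(\mathtt{ssss})=f(\varepsilon)=1$. Appendix 2 shows that *$\mathcal L$ is both open and closed in $\mathcal G$*. This proves (i).

For (ii), let $\mathcal K$ be the set of $f\in\mathcal F$ such that $\mu(w\#)(f(w)-\eta(w\#))^2\le c$ for all $w\in\Sigma^*$. It is compact and metrizable. The sets $\mathcal K\cap\mathcal L$ and $\mathcal K\cap(\mathcal G\setminus\mathcal L)$ are compact and disjoint. Hence the first has an open neighbourhood $\mathcal U$ in $\mathcal K$ whose closure misses the second, and on which $f(\mathtt{ssss})>1/2$. The boundary of $\mathcal U$ in $\mathcal K$ is compact and does not meet $\mathcal G$. On this boundary, the lower semicontinuous function

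$$\sum_{w\in\mathcal P\cup\mathcal N}\mu(w\#)\,(f(w)-\eta(w\#))^2$$

is positive, and so it is bounded below by some $\alpha>0$. Put $\lambda_0=c/\alpha$. A path as in (ii) gives a path in $\mathcal K$ and has $E_F<\alpha$. It cannot meet the boundary, so it stays in $\mathcal U$.

The last assertion follows because an exact network exists for $N\ge n$. □

The same $F$ causes no difficulty when it is inserted through (3) in $n+k$ or more units. The paths of Theorem 2 then have $E_F=0$, so they are also available to a learner that uses rehearsal. Thus, two networks of the same size that give the same outputs on $D$ can differ in whether they are able to learn the target without forgetting. System (3) selects networks that are able to do so.

## 5 Conclusions

The error surface of learning without forgetting has been studied for stable second-order SLRNNs with linear activation, under the expected squared error of a memoryless source. When a machine of $k$ states is kept through a linear system, $n+k$ units exclude all bad local minima and all traps, whether or not the inserted rules are correct. For $n,k\ge2$, a trap can remain with $n+k-1$ units. In the worst case, therefore, keeping the rules costs one unit per inserted state.

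When only the known outputs are kept, one fixed task has traps at arbitrarily large sizes, with an error floor that does not decrease with the size. Hence, the algebraic insertion method gives a guarantee that cannot be obtained just by enlarging a network that reproduces the rules.

These results concern the shape of the error surface. They give no bound on training time or sample size, and they do not estimate how often the traps are met in practice. We have not proved corresponding statements for sigmoid activations, and that question remains open here.

## Appendix 1.

Let $\theta$ be a local minimum of $E$ on $\mathcal S_N(F)$, with $N\ge n+k$. We use a variant of the decomposition of Kalman (1963), together with the device of moving a local minimum along directions of constant error, which is familiar from deep linear networks (Kawaguchi 2016). Each redundant unit will provide further stationarity conditions, and a dimension count will finish the proof.

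**a) The core network.** Let $R\supseteq K$ be the span of the states $y(u)$, and let $U$ be the set of vectors of $R$ from which all future outputs vanish. Both subspaces are invariant. Put $U_0=U\cap K$, and let $Y'$ be the orthogonal complement of $U_0$ in $U$ for the norm of (s4). Since $K\cap Y'=0$, we can choose $Y$ and $Y''$ with

$$K\subseteq Y,\qquad R=Y\oplus Y',\qquad\mathbb R^N=R\oplus Y''.$$

Then $U\cap Y=U_0$. Let $r=\dim Y$ and $l=N-r$. A change of basis that fixes $K$ pointwise preserves $\mathcal S_N(F)$ and $E$. We may therefore assume that the first $r$ unit vectors span $Y$, that the next ones span $Y'$, and that the last ones span $Y''$.

The *core* is the network on $Y$ with matrices $\Pi W_a|_Y$ and $C_a|_Y$, where $\Pi:R\to Y$ is the projection along $Y'$. It satisfies (3) and leaves $U_0$ invariant. On $U_0$ it is an orthogonal compression of $\theta$, so it meets (s4) there. On $Y/U_0\cong R/U$ it acts as $\theta$ does.

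It follows that the core is stable and has the same outputs as $\theta$. The vectors from which all its future outputs vanish are exactly those of $U_0$. Its states span $Y$ modulo $U_0\subseteq K$, so their coordinates $k+1,\dots,r$ are linearly independent functions of the input string.

**b) A family of stationary points.** Consider the affine space $\mathcal A$ of solutions $\theta'$ of (3) such that

$$(W'_a-W_a)R\subseteq U,\qquad(C'_a-C_a)R=0\qquad\text{for all }a.$$

All of them have the same outputs as $\theta$. Those close to $\theta$ are therefore local minima, and the derivatives of $E$ with respect to the free weights vanish at them. These derivatives are rational functions, so they vanish at every stable point of $\mathcal A$. The core, padded with zeros, is one such point.

**c) The stationarity conditions.** From here on, $W_a$, $C_a$ and $y(u)$ refer to the core. On $Y\oplus\mathbb R^n$, define

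$$M_a=W_a\oplus A_a,\qquad H_a=(C_a,\ -B_a),\qquad\langle z,z'\rangle=\sum_{v,a}\mu(va)\,(H_aM_vz)\cdot(H_aM_vz').$$

We identify $Y$ with $Y\oplus0$. Put $z(u)=z_q=(e_q,\bar x_q)$ for $u\in D_q$, and $z(ua)=M_az(u)$ for $ua\notin D$. Then

$$o(ua)-o^*(ua)=H_az(u)\qquad\text{for }ua\notin D. \tag{9}$$

For $1\le i\le r$, let $\zeta_i=\sum_u\mu(u)y_i(u)z(u)$. We claim that, if $(a_0,i)$ is free and $0\le h\le l$, then for all symbols $a_1,\dots,a_h$,

$$\langle M_{a_0\cdots a_h}\zeta_i,\ y\rangle=0\ \text{ for all }y\in Y,\qquad H_{a_h}M_{a_0\cdots a_{h-1}}\zeta_i=0. \tag{10}$$

To see this, put $f_0=e_i$ and $f_s=e_{r+s}$ for $1\le s\le h$. Consider $h+1$ *links* that can be added to the padded core. For $s<h$, link $s$ adds $f_{s+1}$ to the column of $W_{a_s}$ that corresponds to $f_s$. Link $h$ adds either a vector $y\in Y$ to the column of $W_{a_h}$ that corresponds to $f_h$, or an arbitrary output vector to that column of $C_{a_h}$.

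Add all the links except the one numbered $s_0=\min(h,\dim Y')$. The earlier links go from $R$ into $Y'\subseteq U$, and the later ones start in $Y''$. Hence the resulting network belongs to $\mathcal A$. It is stable, because it is block triangular and its diagonal blocks are the core and two strictly triangular blocks. By b), the derivative of $E$ in the direction of the omitted link is zero.

A signal that enters the chain can affect the output only by crossing all the links. For the first choice of link $h$, the derivative of $o(w)$ is therefore

$$\sum_{w=u\,a_0\cdots a_h\,v\,a}y_i(u)\,C_aW_vy .$$

Since $(a_0,i)$ is free, $y_i(u)\ne0$ implies $ua_0\notin D$. By (4) and (9), the derivative of $E$ is $2\mu(a_0\cdots a_h)\langle M_{a_0\cdots a_h}\zeta_i,y\rangle$. For the second choice, it is $2\mu(a_0\cdots a_h)$ times the scalar product of the chosen output vector with $H_{a_h}M_{a_0\cdots a_{h-1}}\zeta_i$. This proves (10).

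**d) The dimension count.** Let $Z_0$ be the span of the $\zeta_i$ with $i>k$. For $h\ge1$, let $Z_h$ be the span of the vectors $M_{av}\zeta_i$ with $(a,i)$ free and $|av|\le h$. Then $M_aZ_h\subseteq Z_{h+1}$ for all $h\ge0$, and $Z_h\subseteq Z_{h+1}$ for $h\ge1$.

Put $\zeta_i'=\sum_{u\notin D}\mu(u)y_i(u)z(u)$. Thus $\zeta_i'=\zeta_i$ for $i>k$, and $\zeta_q'=\zeta_q-\pi_qz_q$ for $q\le k$. Separating the last symbol of $u$ gives

$$\zeta'_i=\sum_{(a,j)\text{ free}}p_a(W_a)_{ij}\,M_a\zeta_j\ +\sum_{(a,q):\ \delta_F(a,q)=i}p_a\,M_a\zeta'_q . \tag{11}$$

For $i>k$ the second sum is empty, so $Z_0\subseteq Z_1$ as well.

We count dimensions modulo $U_0$. The form $\langle\cdot,\cdot\rangle$ passes to the quotient and is positive definite on $Y/U_0$. The orthogonal complement of $Y/U_0$ thus has dimension $n$, and by (10) it contains the image of $Z_{l+1}$. On the other hand, the image of $Z_0$ has dimension $r-k$. Indeed, coordinates $k+1,\dots,r$ of its generators form the Gram matrix of linearly independent functions, and these coordinates vanish on $U_0$.

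If all the inclusions $Z_0\subseteq\cdots\subseteq Z_{l+1}$ were strict modulo $U_0$, we would have

$$n\ge(r-k)+(l+1)=N-k+1,$$

contrary to the hypothesis. Hence $Z_h+U_0=Z_{h+1}+U_0$ for some $h\le l$. Call this subspace $Z$. It contains $Z_1$ and is invariant under all the $M_a$. By (10), it is annihilated by all the $H_a$.

**e) The end of the proof.** The first sum in (11) belongs to $Z$. Iterating (11) $s$ times for $q\le k$ gives

$$\zeta'_q\equiv\sum\mu(w)M_w\zeta'_{q'}\pmod Z,$$

where the sum runs over the states $q'$ and the strings $w$ of length $s$ that lead from $q'$ to $q$ in $F$. The right-hand side tends to zero, since $\sum_w\mu(w)\|M_w\|<\infty$ by (s1) and the Cauchy–Schwarz inequality. Therefore $\zeta'_q\in Z$.

For every transition $(a,q)$ missing from $F$, we now have

$$\pi_qM_az_q=M_a\zeta_q-M_a\zeta_q'\in Z,\qquad\pi_qH_az_q=H_a\zeta_q-H_a\zeta_q'=0 .$$

By (9), $o=o^*$ on every string outside $D$. The same equality holds on $D$, so $E(\theta)=E^*$. □

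## Appendix 2.

We prove that $\mathcal L$ is closed and open in $\mathcal G$, with the notation of Theorem 4.

For $f=dW^\circ b\in\mathcal L$, the matrix $bd$ is supported on its upper left block. The products of $\Omega$ and $T$ span all the maps of $V$, so this block is a fixed linear function of finitely many values of $f$. Thus, along a convergent sequence in $\mathcal L$, the matrices $bd$ converge to a matrix of the same form. Since $f(w)=\operatorname{tr}(W_w^\circ bd)$, the set $\mathcal L$ is closed.

To prove that it is open, take a sequence in $\mathcal G$ that converges to $f^\circ=d^\circ W^\circ b^\circ\in\mathcal L$. We write $f$ for a sufficiently late term, and show that $f\in\mathcal L$.

**a) The weights can be assumed to converge.** As $f^\circ(\varepsilon)=1$, both $b^\circ$ and $d^\circ$ are nonzero. By irreducibility, the strings over $\{\mathtt a,\mathtt t\}$ generate $V\oplus0$ from $b^\circ$, and they generate from $d^\circ$ all the rows that vanish on $0\oplus V$. Using $\mathtt s$ as well, all vectors and all rows are generated. Hence some $N\times N$ Hankel block $H=(f^\circ(u_iv_h))_{h,i}$ is invertible.

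For any function of $\mathcal F$ whose corresponding block $H$ is invertible, a realization is given by

$$W_a=H^{-1}\big(f(u_iav_h)\big)_{h,i},\qquad b=H^{-1}\big(f(v_h)\big)_h,\qquad d=\big(f(u_i)\big)_i ,$$

and every other $N$-dimensional realization is similar to it. After one fixed change of basis, the terms of our sequence therefore have realizations $(W,b,d)$ that converge to $(W^\circ,b^\circ,d^\circ)$. In particular, the six matrices of $f$ are invertible.

**b) The relations of $\mathcal R$ hold.** Let $R$ be the span of the vectors $W_ub$, and $O$ the span of the rows $dW_v$, for $u,v\in\{\mathtt a,\mathtt t\}^*$. Both have dimension at least $2j$, since this is so in the limit. The strings of $\mathcal N$ with $g=r=\varepsilon$ give $OW_{\mathtt s}R=0$. As $N=4j$, both dimensions are exactly $2j$, and

$$R=\{y:OW_{\mathtt s}y=0\}.$$

Moreover, $R$ converges to $V\oplus0$.

The remaining strings of $\mathcal N$ now give $W_{\bar g}W_rW_gR=R$. Comparing with the case $r=\varepsilon$, we see that $W_r$ preserves each of the five subspaces $W_gR$. Their limits are

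$$V\oplus0,\quad0\oplus V,\quad\{(v,v)\},\quad\{(\Omega v,v)\},\quad\{(Tv,v)\}.$$

This is the classical encoding of two matrices by five subspaces (Brenner 1967). A map that preserves the first three has the form $S\oplus S$. It preserves the last two only if $S$ commutes with $\Omega$ and $T$, and is therefore scalar.

The dimension of the solution space of a homogeneous linear system cannot increase under a small perturbation. Hence only scalars preserve the five subspaces $W_gR$, and each $W_r$ is scalar. From $f(r)=f(\varepsilon)=1$ we get $W_r=I$ for all $r\in\mathcal R$.

**c) The relations determine the network.** We use a standard fact. If a representation $\sigma$ of a finite group $\Gamma$ is close to a representation $\sigma^\circ$, then $|\Gamma|^{-1}\sum_{x\in\Gamma}\sigma^\circ(x)\sigma(x)^{-1}$ is close to $I$ and conjugates $\sigma$ into $\sigma^\circ$.

The matrices $W_{\mathtt s}$ and $W_{\mathtt h}$ represent the dihedral group of order 16, so we may assume that they are those of (8). Then $W_{\mathtt{hsh}}=I\oplus(-I)$, and the first two commutators give

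$$W_{\mathtt a}=\Omega_1\oplus\Omega_2,\qquad W_{\mathtt t}=T_1\oplus T_2 .$$

By the other three commutators, $\Omega_2$ and $T_2$ commute with both $\Omega_1$ and $T_1$. The latter pair is close to $(\Omega,T)$, so only scalars commute with it. Thus $\Omega_2$ and $T_2$ are nonzero scalars. The relation $\mathtt{at}\bar{\mathtt a}\bar{\mathtt a}\bar{\mathtt t}$ then yields

$$\Omega_2=I,\qquad T_1\Omega_1T_1^{-1}=\Omega_1^2 .$$

Squaring therefore permutes the eigenvalues of $\Omega_1$, which confines them to a finite set depending only on $j$. Being close to the eigenvalues of $\Omega$, they coincide with them. Hence they are simple, none equals 1, and $\Omega_1^{2^j+1}=I$.

The subspace $R$ is close to $V\oplus0$, so it is the graph $\{(v,Sv)\}$ of some map $S$. Its invariance under $W_{\mathtt a}$ gives $S\Omega_1=S$, whence $S=0$. Thus $b\in R=V\oplus0$, and $d$ vanishes on $W_{\mathtt s}R=0\oplus V$. The value $f(\mathtt{sts})=1$ now gives $T_2=I$.

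Since $2^{2j}\equiv1\pmod{2^j+1}$, the matrix $T_1^{2j}$ commutes with $\Omega_1$ and $T_1$, and so it is scalar. It equals $I$, because $f(\mathtt t^{2j})=1$. Consequently, $(\Omega_1,T_1)$ and $(\Omega,T)$ are nearby representations of the finite group $\mathbb Z_{2^j+1}\rtimes\mathbb Z_{2j}$, and some matrix $S_0$ conjugates the first into the second.

Conjugation by $S_0\oplus S_0$ leaves $W_{\mathtt s}$ and $W_{\mathtt h}$ unchanged and preserves the conditions on $b$ and $d$. It turns the matrices of $f$ into those of (8) and their inverses. Hence $f\in\mathcal L$. □
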